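# Collective oscillations and network topology: uniqueness for the global inverse problem at weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The in-degree distribution of a neural network can be fitted to its average synaptic activity by a heterogeneous mean-field method. We study when the signal actually determines the distribution. We consider dense uncorrelated networks of excitatory leaky integrate-and-fire neurons with short-term plasticity, driven above threshold. The initial phases are unknown, but may depend on the degree only in a bounded way. In the limit of large size and weak coupling, we prove that the spontaneous average field determines the in-degree distribution on $(0,1]$ uniquely whenever its oscillations keep a positive mean power. Neither periodicity nor locking is assumed. Under the same conditions on initial phases and power, the unlabelled phase distribution of a Kuramoto–Daido population determines its compactly supported frequency distribution. For large finite networks with small coupling, we prove stability under small noise, with non-explicit constants. Without the weak-coupling limit the uniqueness statement is false: at every fixed coupling there are two fully locked populations, with no degree in common, that generate the same non-constant periodic field.

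## Introduction

The wiring of a large neural population can seldom be inspected, whereas its summed activity is easy to record. The *direct problem* asks which collective signal a given network produces. The *global inverse problem* asks what this signal reveals about the network when no single neuron is observed.

Burioni, Casartelli, di Volo, Livi and Vezzani [1] posed the second question for dense random networks of excitatory leaky integrate-and-fire (LIF) neurons with short-term plasticity. In their heterogeneous mean-field (HMF) description, a neuron of specific in-degree $k$ receives the input $gkY(t)$, where $g$ is the coupling and $Y$ is the average synaptic field. If $\mathsf y_k$ is its synaptic output, consistency requires

$$
Y(t)=\int \mathsf y_k(t)\,P(dk). \tag{1}
$$

They solved this Fredholm equation numerically for the in-degree distribution $P$. The reconstruction succeeded when part of the population was locked to the field, and failed when the field was constant. The method has since been extended to noise [2], inhibition [3] and disordered currents [4], and applied to imaging data [5].

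These studies are numerical. To our knowledge they leave the basic question open: can two different distributions produce the same oscillating signal? The general theory of integral equations does not answer it, because the kernel of (1) depends on the signal and on unobserved initial conditions.

Existing identification results concern other settings. Kiran and Pereira [6] recover a sparse graph from several linear measurements, after perturbing one node at a time. Frequency distributions can be inferred from the response of an unsynchronized population to external forcing [7,8]. The ensemble observability results of [9,10] concern linear or externally controlled systems. In the problem of [1] there is one spontaneous record of a nonlinear system, and the unknown is an arbitrary distribution.

In this paper we solve the uniqueness problem for neurons above threshold in the weak-coupling limit. We assume that the initial phases depend on the degrees in a bounded way. Then the field determines $P$ as soon as its oscillations have positive mean power, whether they are periodic, quasi-periodic or chaotic (Theorem 1). For large finite networks with small coupling, sufficiently close oscillating signals imply close distributions (Theorem 2). We also show that, at fixed coupling, a locked population does not by itself guarantee uniqueness (Theorem 3).

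The proof has two tools. The first is a test neuron that moves through the population and counts the neurons it meets. The resulting identity is a form of the nonlinear variation-of-constants formula [11], and resembles the moving-observer method of traffic measurement [12]. The second is to give the degree complex values. This idea has precedents in Arnold's complex rotation numbers [13], Kotani's theory [14] and Novikov's inversion formula [15]. Together, the two tools show that an ambiguity in $P$ would force the mean phase velocity to be an affine function of the degree, and would then force the oscillations to disappear.

The neuron model enters Theorem 1 only through a phase interaction function. The theorem therefore applies to any phase-reduced network whose interaction function is positive and Lipschitz. It also covers the Kuramoto–Daido model [16,17] with an arbitrary Lipschitz interaction.

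## Results

### The LIF model with short-term plasticity

Neuron $i\in\{1,\dots,N\}$ has a potential $v_i\in[0,1)$ and fractions $x_i,y_i,z_i\ge0$ of recovered, active and inactive resources, with $x_i+y_i+z_i=1$. Between spikes,

$$
\dot v_i=a-v_i+g\Big(\frac1N\sum_j\epsilon_{ji}y_j+\xi_i(t)\Big),\qquad
\dot y_i=-\frac{y_i}{\tau_{\rm in}},\qquad
\dot z_i=\frac{y_i}{\tau_{\rm in}}-\frac{z_i}{\tau_{\rm r}}. \tag{2}
$$

When $v_i$ reaches $1$ it is reset to $0$, and $y_i$ increases by $ux_i$. The parameters $a>1$, $u\in(0,1]$ and $\tau_{\rm in},\tau_{\rm r}>0$ are fixed and known. The weights $\epsilon_{ji}$ lie in $[0,1]$. The measurable perturbations $\xi_i$, with $|\xi_i|\le1$, represent noise or disorder in the currents. The model of [1] has $\xi_i=0$ and weights $0$ or $1$.

The specific in-degrees, their distribution and the global field are

$$
k_i=\frac1N\sum_j\epsilon_{ji},\qquad P=\frac1N\sum_i\delta_{k_i},\qquad Y(t)=\frac1N\sum_i y_i(t).
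$$

An isolated neuron has period $\tau_0=\ln\frac a{a-1}$. We define the phase of neuron $i$ by

$$
\vartheta_i(t)=\frac1{\tau_0}\ln\frac a{a-v_i(t)}+\#\{\text{spikes of }i\text{ in }(0,t]\}.
$$

The phase response, the synaptic output along the free cycle and the interaction function are

$$
Z(\vartheta)=\frac{e^{\tau_0\{\vartheta\}}}{a\tau_0},\qquad
G(\vartheta)=y_*e^{-\tau_0\{\vartheta\}/\tau_{\rm in}},\qquad
\Gamma(\psi)=\int_0^1Z(\vartheta)G(\vartheta+\psi)\,d\vartheta. \tag{3}
$$

Here $\{\vartheta\}$ is the fractional part, and $y_*>0$ is the value of $y$ just after a spike on the free cycle. These are functions on $\mathbb T=\mathbb R/\mathbb Z$. Since $G$ has bounded variation, $\Gamma$ is Lipschitz, and it is strictly positive. The Fourier coefficients

$$
Z_m=\frac{e^{\tau_0}-1}{a\tau_0(\tau_0-2\pi im)},\qquad
G_m=y_*\frac{1-e^{-\tau_0/\tau_{\rm in}}}{\tau_0/\tau_{\rm in}+2\pi im},\qquad
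\Gamma_m=\overline{Z_m}\,G_m \tag{4}
$$

never vanish, and $\sum_m|\Gamma_m|<\infty$.

### Heterogeneous mean-field equations at weak coupling

For small $g$, the relative phases $\phi_i=\vartheta_i-t/\tau_0$ evolve on the slow time $s=gt$. This reduction is classical [16,18]. The version we need is proved in Methods.

A *state* is a probability measure $f(dk,d\phi)$ on $[0,1]\times\mathbb T$. Its degree marginal is $P$ and its phase marginal is $n$. The state $f_s$ generates the field

$$
E(\phi,s)=\int\Gamma(\phi'-\phi)\,n_s(d\phi'),
$$

and is transported by the HMF equation

$$
\frac{d\phi}{ds}=k\,E(\phi,s),\qquad \Gamma>0\ \text{Lipschitz}. \tag{5}
$$

We treat at the same time the Kuramoto–Daido equation, in which $k$ is a natural frequency:

$$
\frac{d\phi}{ds}=k+E(\phi,s),\qquad \Gamma\ \text{real and Lipschitz}. \tag{6}
$$

Any bounded range of frequencies can be reduced to $[0,1]$ by a change of frame and of time unit.

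For the LIF network, $Y(t)$ is approximated by $\mathcal Y(t/\tau_0,gt)$, where

$$
\mathcal Y(\vartheta,s)=\int G(\vartheta+\phi)\,n_s(d\phi). \tag{7}
$$

Since no $G_m$ vanishes, knowing $\mathcal Y$ is equivalent to knowing $n_s$. The inverse problem is thus to recover one marginal of the state from the evolution of the other.

We call a state **$M$-regular** if

$$
f\le M\,P\otimes\lambda\quad\text{for some probability measure }\lambda\text{ on }\mathbb T, \tag{8}
$$

and *regular* if this holds for some $M\ge1$. Examples are phases independent of the degrees, including a synchronous start, and phases with uniformly bounded conditional densities. Any finite collection of synchronous groups of given degrees is also regular. No smoothness of $P$ is required.

We write $\operatorname{Var}$ for the variance of a function on $\mathbb T$ with respect to Lebesgue measure, and $d$ for the Wasserstein distance of order one.

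### The inverse problem: uniqueness

**Theorem 1.** *Let $f$ and $f'$ be two solutions of (5), or two solutions of (6), with the same $\Gamma$ and regular initial states. In the case of (5), assume $P(\{0\})=0$. Suppose that $n_s=n'_s$ for all $s\ge s_0$, for some $s_0\ge0$, and that*

$$
\limsup_{T\to\infty}\frac1T\int_0^T\operatorname{Var}E(\cdot,s)\,ds>0. \tag{9}
$$

*Then $P=P'$, and $f_s=f'_s$ for all $s\ge s_0$.*

For the LIF model, (9) is equivalent to the same condition on $\mathcal Y$ (see Methods), so it is a property of the signal alone. The theorem recovers both the distribution and the unobserved assignment of phases to degrees.

Condition (9) cannot be dropped. The asynchronous state $P\otimes d\phi$ is a solution for every $P$, and always gives the same signal.

Regularity cannot be dropped either. In (5), take a positive continuous density $n$ whose field $H$ is not constant, and take $0<\Omega<\min H$. Give the neurons at phase $\phi$ the degree $\Omega/H(\phi)$, so that all of them move at speed $\Omega$. Now reassign the degree $1$ to a part of them with density $c/(H-\Omega)$, for small $c>0$. This density is invariant in the rotating frame. Hence $n_s$ is unchanged, although $P$ has changed. The example depends on placing a continuum of neurons exactly on their repelling phases.

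When no $\Gamma_m$ vanishes, (9) holds for every initial state that contains a point mass, whatever the rest of the population does. Indeed, $n_s$ then always has an atom of at least that mass. Such measures form a compact set, on which $\operatorname{Var}E$ is continuous and positive. For the LIF model with smooth $P$, persistent oscillations are observed numerically at finite coupling [1]. Proving their persistence belongs to the direct problem and is not attempted here.

### The inverse problem on finite networks

Let $\mathcal C_M$ be the set of $M$-regular states with $P([0,r))\le Mr$ for all $r>0$. It is weakly compact. We call a network (2) **$(M,\delta)$-admissible** up to time $t_*$ if:

* **(A1)** the matrix $(\epsilon_{ji}-k_i)_{i,j}$ has spectral norm at most $\delta N$;
* **(A2)** the empirical measure of the pairs $(k_i,\vartheta_i(0))$ is within distance $\delta$ of $\mathcal C_M$;
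* **(A3)** the mean of $|\xi_i(t)|$ over $i$ and over $t\in[0,t_*]$ is at most $\delta$.

The initial synaptic variables are arbitrary.

Condition (A1) says that the graph is uncorrelated. If the neurons choose their $Nk_i$ inputs uniformly and independently, the matrix $X$ in (A1) satisfies $\mathbb E\operatorname{tr}(XX^{\mathsf T})^2=O(N^3)$, so (A1) holds with probability tending to one. The same is true of (A2), for large $M$, if the degrees are sampled from a bounded density and the initial potentials are sampled independently from a fixed law. This includes the truncated Gaussian and power-law distributions of [1].

**Theorem 2.** *For all $M\ge1$ and $\eta,\varepsilon>0$ there is $T_*$ such that, for every $T\ge T_*$, there is $\delta>0$ with the following property. Let $0<g\le\delta$ and $0\le s_0\le MT$, and let $\langle\cdot\rangle$ be the time average over the record $[s_0/g,(s_0+T)/g]$. Consider two networks with coupling $g$, possibly of different sizes, that are $(M,\delta)$-admissible up to the end of the record. If*

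$$
\big\langle (Y-\langle Y\rangle)^2\big\rangle\ge\eta
\qquad\text{and}\qquad
\big\langle|Y-Y'|\big\rangle\le\delta,
$$

*then $d(P,P')\le\varepsilon$.*

The theorem tolerates small measurement errors, and it allows an initial transient to be discarded.

It also applies to the fitting scheme (1). Take trial neurons whose degrees $k'_i$ and initial potentials satisfy (A2). Drive them from $t=0$ by the recorded field $Y$, and call their average output $Y'$. They form a network (2) with $\epsilon_{ji}=k'_i$ and $\xi_i=k'_i(Y-Y')$. For $s_0=0$, a residual $\langle|Y-Y'|\rangle\le\delta$ implies (A3). Under the hypotheses of the theorem on the recorded network, every trial distribution with such a residual is therefore within $\varepsilon$ of the true one.

### Explicit inversion in the periodic regime

For a rotating wave of (5), the reconstruction has a closed form. Suppose that $P$ has a density and that $n_s=n(\cdot-\Omega s)$ with $\Omega>0$. Suppose also that $H=E(\cdot,0)$ is $C^1$ with exactly two critical points.

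The locked band runs from $k_{c1}=\Omega/\max H$ to $k_{c2}=\Omega/\min H$. For $\kappa$ inside it, the equation $\kappa H(\psi)=\Omega$ has an attracting solution $\psi_-$ and a repelling solution $\psi_+$. Assume that the state gives no mass to the repelling pairs $(\kappa,\psi_+)$.

In the rotating frame, the time average of a locked neuron is a point mass at $\psi_-$. That of an unlocked neuron has the classical density [16,17]

$$
\frac{\rho(k)-\Omega}{kH(\psi)-\Omega},\qquad
\rho(k)-\Omega=\Big(\int_{\mathbb T}\frac{d\psi}{kH(\psi)-\Omega}\Big)^{-1}.
$$

The stationary density $n$ is the mixture of these time averages. The unlocked contributions are equal at $\psi_-$ and $\psi_+$. Hence, for almost every $\kappa$ in the band,

$$
P(\kappa)=\frac{\Omega\,[\,n(\psi_-)-n(\psi_+)\,]}{\kappa^2\,|H'(\psi_-)|},\qquad
H(\psi_+)\,n(\psi_+)=\int_{k\notin[k_{c1},k_{c2}]}\frac{\rho(k)-\Omega}{k-\kappa}\,P(k)\,dk. \tag{10}
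$$

The locked part of $P$ is obtained by a subtraction. The unlocked part is obtained by analytic continuation in $\kappa$ and Stieltjes inversion.

### Non-uniqueness at fixed coupling

Consider now the HMF equations of [1] without the weak-coupling limit. Each neuron obeys $\dot v=a-v+gkY(t)$ with the synapse of (2), and $Y$ is the population average of $y$. Neurons of equal degree may have different phases.

**Theorem 3.** *For every $g>0$ there are two in-degree distributions on $(0,1]$, with disjoint finite supports, that generate the same non-constant periodic field $Y$. Each population consists of finitely many synchronous groups, and each group fires once every fixed number of periods of $Y$. A neuron with any of these degrees, driven by $Y$, approaches such a locked firing pattern from every initial potential.*

These states are regular, so the analogue of Theorem 1 at fixed coupling is false.

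As a numerical illustration, take the parameters of [1]: $a=1.3$, $g=30$, $u=0.5$, $\tau_{\rm in}=0.2$ and $\tau_{\rm r}=26.6$. Apply the construction in Methods to a field of period $0.14$, with neurons firing every $8$, $9$ or $10$ periods. A population with the single degree $k\approx0.46$ then has the same field as a nearly equal mixture of $k\approx0.13$ and $k\approx0.89$. The maximum of this field is about twice its minimum.

## Discussion

At weak coupling, and for regular initial states, persistent oscillation is enough to determine the in-degree distribution. This gives a rigorous basis, in that regime, to the inverse method of [1]. It also confirms there the expected robustness to small disorder and noise, and shows that the signal need not be periodic. Formula (10) separates two kinds of information: locked degrees are read directly from the waveform, while unlocked degrees require analytic continuation.

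The constants in Theorem 2 come from compactness, and we do not claim that the theorem covers the value $g=30$ used in [1]. In the counterexample of Theorem 3 the neurons skip cycles, whereas the locked neurons of [1] fire once per cycle. Exact uniqueness at fixed coupling within this narrower class remains open. Explicit stability rates, degree correlations and mixed excitatory–inhibitory populations are further open directions.

## Methods

### Preliminaries

We use three standard facts.

**(F1)** Equations (5) and (6) have a unique solution for every initial state, and $d(f_s,f'_s)\le e^{Cs}d(f_0,f'_0)$, with $C$ depending only on $\Gamma$ [19,20]. Empirical measures of the corresponding finite systems are solutions.

**(F2)** Let $\mathcal H$ be the Hardy space of exponent $1/2$ on the disc, transported conformally to the upper half-plane $\mathbb C_+$. It contains every holomorphic function with non-negative imaginary part, and hence the Cauchy transform of every finite signed measure on $[0,1]$. A function in $\mathcal H$ has finite non-tangential limits almost everywhere on $\mathbb R$. These limits are non-zero almost everywhere unless the function vanishes identically. If they are bounded, so is the function [21, Chapters 2–3].

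**(F3)** Let $F$ be holomorphic in $\mathbb C_+$ with $\operatorname{Im}F\ge0$. If $\operatorname{Im}F(\cdot+i\gamma)\to0$ in $L^1_{\rm loc}(\mathbb R)$ as $\gamma\downarrow0$, then $F$ is affine with real coefficients. This follows from the Herglotz representation and Stieltjes inversion.

Theorems 1 and 2 both follow from a statement about sequences.

**Proposition 4.** *Fix (5) or (6), and fix $M\ge1$ and $\eta>0$. Let $T_j\to\infty$ and $0\le s_j\le MT_j$. Let $f^j,f'^j$ be solutions with $M$-regular initial states. Suppose that their phase marginals agree on $[s_j,s_j+T_j]$, and that $\operatorname{Var}E^j$ has mean at least $\eta$ on that interval. Suppose that $P_j\to P$ and $P'_j\to P'$ weakly, with $P(\{0\})=0$ in the case of (5). Then $P=P'$.*

In the proof we often omit the index $j$. We shift time so that the record is $[0,T]$. The regular initial states are then prescribed at time $-s_j$, and $f_0,f'_0$ denote the states at the start of the record.

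On $[0,T]$ both solutions are transported by the same velocity

$$
b_k=B+kH,\qquad (B,H)=(0,E)\ \text{for (5)},\qquad (B,H)=(E,1)\ \text{for (6)}.
$$

The functions $B,H$ are bounded and Lipschitz, and $H$ is bounded below by a positive constant. All these bounds depend only on $\Gamma$. The difference $h_s=f_s-f'_s$ has total variation at most $2$, and its phase marginal is zero.

For real $\kappa$, let $\Phi_\kappa:\mathbb R\to\mathbb R$ be the lifted flow of $b_\kappa$ from time $0$ to time $T$. The value $\Phi_\kappa(\theta)$ increases with both $\theta$ and $\kappa$, and $\Phi_\kappa(\theta+1)=\Phi_\kappa(\theta)+1$. Therefore $\rho_j(\kappa)=\Phi_\kappa(0)/T$ is increasing, and

$$
\Big|\frac{\Phi_\kappa(\theta)-\theta}{T}-\rho_j(\kappa)\Big|\le\frac1T,\qquad
|\rho_j(\kappa)|\le C(1+|\kappa|). \tag{11}
$$

For $\zeta\notin\mathbb R$, put

$$
q_j(\zeta)=\int\frac{h_0(dk,d\theta)}{k-\zeta},\qquad
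p_j(\zeta)=\int\frac{\Phi_k(\theta)-\theta}{T}\,\frac{h_0(dk,d\theta)}{k-\zeta}.
$$

These are Cauchy transforms of real measures on $[0,1]$ with uniformly bounded variation. By weak compactness and Helly's theorem, we may pass to a subsequence along which $p_j\to p$, $q_j\to q$ and $\rho_j\to\rho$ pointwise. The limits $p,q$ are again such Cauchy transforms, and $q$ is the transform of $P-P'$.

### A moving observer

For $k\ne\kappa$, define

$$
D(k,\kappa,\theta)=\frac{\Phi_k(\theta)-\Phi_\kappa(\theta)}{T\,(k-\kappa)}\ \ge0.
$$

The population average of $D$ depends only on the observed phase marginal.

**Lemma 5.** *If $\kappa$ is not an atom of $P_j+P'_j$, then $\int D(k,\kappa,\theta)\,h_0(dk,d\theta)=0$.*

*Proof.* Let $U(\phi,s)$ be the position at time $T$ of the trajectory of $b_\kappa$ through $(\phi,s)$. It is Lipschitz, $\partial_\phi U$ is periodic, and

$$
\partial_sU+b_\kappa\partial_\phi U=0\ \text{ a.e.},\qquad U(\cdot,0)=\Phi_\kappa,\qquad U(\phi,T)=\phi.
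$$

Let $U^\ell$ be its mollification in $\phi$ at scale $\ell$. Then $U^\ell$ is $C^1$. Since $b_\kappa$ is Lipschitz and $\partial_\phi U$ is bounded, $\partial_sU^\ell+b_\kappa\partial_\phi U^\ell=O(\ell)$ uniformly. Constants in this proof may depend on $T$ and $\kappa$.

Differentiate $U^\ell$ along the trajectory $\phi(s)$ of $b_k$ that starts at $\theta$. This gives

$$
\Phi_k(\theta)-\Phi_\kappa(\theta)=(k-\kappa)\int_0^T(H\,\partial_\phi U^\ell)(\phi(s),s)\,ds+O(\ell).
$$

The time integral is bounded uniformly in $\ell,k,\theta$, and it tends to $TD$ for $k\ne\kappa$. Its integral against $h_0$ equals

$$
\int_0^T\!\!\int H\,\partial_\phi U^\ell\,d(n_s-n'_s)\,ds=0.
$$

Dominated convergence completes the proof. ∎

The quotient $D$ can be exponentially large in $T$ when $k$ is close to $\kappa$. The next estimate controls it uniformly in $T$. It is the only step of Proposition 4 that uses regularity.

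**Lemma 6.** *Put*

$$
R(\kappa)=\int_{k\ne\kappa}\frac{D(k,\kappa,\theta)}{|k-\kappa|^{1/2}}\,(f_0+f'_0)(dk,d\theta).
$$

*For every bounded interval $I$, we have $\int_I R^{1/2}\,d\kappa\le C$, where $C$ depends only on $I$, $M$ and $\Gamma$.*

*Proof.* It suffices to treat the contribution of $f$. Let $\theta_k(\chi)$ and $\Psi_k(\chi)=\Phi_k(\theta_k(\chi))$ be the positions at times $0$ and $T$ of a trajectory of degree $k\in\mathbb R$ that starts from $\chi$ at time $-s_j$, in the field of $f$. Both increase with $k$. Consequently, $\Phi_\kappa(\theta_k(\chi))$ lies between $\Psi_\kappa(\chi)$ and $\Psi_k(\chi)$. For $r/2<|k-\kappa|\le r$, this gives

$$
D(k,\kappa,\theta_k(\chi))\le\frac2{rT}\big[\Psi_{\kappa+r}(\chi)-\Psi_{\kappa-r}(\chi)\big].
$$

Let $A_r(\kappa)$ be the average of the right side over $\chi$, with respect to the measure $\lambda$ in (8). Let $r$ run through $r_0,r_0/2,r_0/4,\dots$, where $r_0$ is the diameter of $I\cup[0,1]$. By (8), the contribution of $f$ to $R(\kappa)$ is at most

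$$
M\sum_r\sqrt{2/r}\;A_r(\kappa)\,P_j([\kappa-r,\kappa+r]).
$$

If $I$ has endpoints $\kappa_1<\kappa_2$, monotonicity and the bound on the velocity give

$$
\int_I(\Psi_{\kappa+r}-\Psi_{\kappa-r})\,d\kappa\le2r\,(\Psi_{\kappa_2+r}-\Psi_{\kappa_1-r})\le Cr\,(s_j+T).
$$

Thus $\int_I A_r\,d\kappa\le C$. Also, $\int_{\mathbb R} P_j([\kappa-r,\kappa+r])\,d\kappa=2r$. Subadditivity of the square root and the Cauchy–Schwarz inequality now give

$$
\int_I R^{1/2}\,d\kappa\le C\sum_r r^{-1/4}r^{1/2}\le C. \qquad ∎
$$

Take $\zeta=\kappa+i\gamma$ with $\gamma>0$. By (11),

$$
\Big|\int D\,\frac{k-\kappa}{k-\zeta}\,dh_0-\big(p_j(\zeta)-\rho_j(\kappa)q_j(\zeta)\big)\Big|\le\frac2{T\gamma}.
$$

Moreover,

$$
\Big|\frac{k-\kappa}{k-\zeta}-1\Big|=\frac{\gamma}{|k-\zeta|}\le\frac{\gamma^{1/2}}{|k-\kappa|^{1/2}}.
$$

Lemma 5 therefore gives $|p_j(\zeta)-\rho_j(\kappa)q_j(\zeta)|\le\gamma^{1/2}R(\kappa)+2/(T\gamma)$ for almost every $\kappa$. Take square roots, integrate over $I$, and let $j\to\infty$. Lemma 6 and Fatou's lemma yield

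$$
\int_I\big|p(\kappa+i\gamma)-\rho(\kappa)q(\kappa+i\gamma)\big|^{1/2}d\kappa\le C\gamma^{1/4}.
$$

Now let $\gamma\downarrow0$ and use (F2) and Fatou's lemma again:

$$
p(\kappa+i0)=\rho(\kappa)\,q(\kappa+i0)\qquad\text{for almost every }\kappa\in\mathbb R. \tag{12}
$$

### Complex degrees

For $\zeta\notin\mathbb R$, define a complex measure on $\mathbb T$ by integrating out the degree:

$$
S_\zeta(s)=\int_k\frac{h_s(dk,\cdot)}{k-\zeta}.
$$

It is weakly continuous in $s$, has mass $q_j(\zeta)$, and has total variation at most $2/|\operatorname{Im}\zeta|$. Since $b_k=b_\zeta+(k-\zeta)H$, its flux is

$$
J_\zeta=\int_k\frac{b_k\,h_s(dk,\cdot)}{k-\zeta}=b_\zeta S_\zeta+H\,(n_s-n'_s)=b_\zeta S_\zeta.
$$

Equality of the two signals thus makes $S_\zeta$ evolve like a population with the complex degree $\zeta$:

$$
\partial_sS_\zeta+\partial_\phi(b_\zeta S_\zeta)=0,\qquad
\int_0^T\!\!\int_{\mathbb T}J_\zeta\,ds=T\,p_j(\zeta). \tag{13}
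$$

The second identity holds because the time integral of the velocity is the displacement.

**Lemma 7.** *For $\zeta,\zeta'\notin\mathbb R$, the measures $S_\zeta,S_{\zeta'}$ have densities in $L^2(\mathbb T\times[0,T])$, and*

$$
\Big|\frac{\zeta-\zeta'}T\int_0^T\!\!\int_{\mathbb T}H\,S_\zeta S_{\zeta'}-p_j(\zeta)q_j(\zeta')+p_j(\zeta')q_j(\zeta)\Big|
\le\frac{32}{T\,|\operatorname{Im}\zeta|\,|\operatorname{Im}\zeta'|}. \tag{14}
$$

*Proof.* Mollify in $\phi$ at scale $\ell$, and write $J^\ell_\zeta=b_\zeta S^\ell_\zeta+e^\ell_\zeta$. Since $b_\zeta$ is Lipschitz and $S_\zeta$ has bounded variation norm, $e^\ell_\zeta$ is uniformly bounded and has $L^1$ norm $O(\ell)$. Hence $e^\ell_\zeta\to0$ in $L^2$.

Let $V_\zeta$ be the periodic primitive of $S^\ell_\zeta-q_j(\zeta)$ with zero mean. Then $\partial_sV_\zeta=-J^\ell_\zeta+\int J^\ell_\zeta\,d\phi$. Integration by parts gives

$$
\frac d{ds}\int V_{\zeta'}\,\partial_\phi V_\zeta\,d\phi
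=\int\big(J^\ell_\zeta S^\ell_{\zeta'}-J^\ell_{\zeta'}S^\ell_\zeta\big)\,d\phi
-q_j(\zeta')\int J^\ell_\zeta\,d\phi+q_j(\zeta)\int J^\ell_{\zeta'}\,d\phi. \tag{15}
$$

The first integrand on the right equals

$$
(\zeta-\zeta')H\,S^\ell_\zeta S^\ell_{\zeta'}+e^\ell_\zeta S^\ell_{\zeta'}-e^\ell_{\zeta'}S^\ell_\zeta.
$$

At every time, $\|V_\zeta\|_\infty\le\|\partial_\phi V_\zeta\|_1\le4/|\operatorname{Im}\zeta|$. Integrate (15) over $[0,T]$ and use (13). This gives (14) for the mollified measures, with the two additional terms involving $e^\ell$.

For $\zeta'=\bar\zeta$ we have $S_{\zeta'}=\overline{S_\zeta}$. The lower bound on $H$ then gives

$$
\|S^\ell_\zeta\|_2^2\le C+C\|e^\ell_\zeta\|_2\,\|S^\ell_\zeta\|_2,
$$

with $C$ independent of $\ell$. Thus $S^\ell_\zeta$ is bounded in $L^2$. It follows that $S_\zeta\in L^2$ and that $S^\ell_\zeta\to S_\zeta$ in $L^2$. Letting $\ell\to0$ proves (14). ∎

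### Proof of uniqueness

*Proof of Proposition 4.* Suppose that $P\ne P'$. Then $q\not\equiv0$ in $\mathbb C_+$, and $F=p/q$ is meromorphic there.

**Step 1: $F$ is affine.** Take $\zeta\in\mathbb C_+$ and $\zeta'=\bar\zeta$ in (14), and let $j\to\infty$. This gives $\operatorname{Im}(p\bar q)\ge0$. Thus $\operatorname{Im}F\ge0$ away from the zeros of $q$. Near a pole the imaginary part would take both signs, so $F$ is holomorphic, and $F\in\mathcal H$.

By (12) and (F2), the boundary values of $F$ are $\rho(\kappa)$ almost everywhere. By (11), the function $F(\zeta)/(\zeta+i)\in\mathcal H$ has bounded boundary values, so it is bounded. Since $\rho$ is real, dominated convergence gives $\operatorname{Im}F(\cdot+i\gamma)\to0$ in $L^1_{\rm loc}$. By (F3), $F(\zeta)=\alpha\zeta+\alpha_0$ with $\alpha,\alpha_0$ real.

**Step 2: two complex degrees have the same density on average.** Choose distinct $\zeta_1,\zeta_2\in\mathbb C_+$ at which $q\ne0$, and put $\sigma_l=S_{\zeta_l}/q(\zeta_l)$. For $l,m\in\{1,2\}$, (14) gives

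$$
\frac1T\int_0^T\!\!\int H\,\sigma_l\overline{\sigma_m}\ \longrightarrow\
\frac{F(\zeta_l)-\overline{F(\zeta_m)}}{\zeta_l-\bar\zeta_m}=\alpha.
$$

All four limits are equal, so $T^{-1}\iint H|\sigma_1-\sigma_2|^2\to0$. In particular,

$$
\omega_j:=\frac1{T_j}\int_0^{T_j}\|\sigma_1-\sigma_2\|_{L^1(\mathbb T)}\,ds\longrightarrow0.
$$

**Step 3: a limiting pair of solutions.** Choose $L_j\to\infty$ with $L_j\omega_j\to0$ and $L_j/T_j\to0$. The function $\operatorname{Var}E$ is uniformly bounded and has mean at least $\eta$. Hence, for large $j$, the set of $t\in[0,T_j-L_j]$ with $\operatorname{Var}E(\cdot,t)\ge\eta/2$ has measure at least $cT_j$, for some $c>0$. By Fubini's theorem it contains a point $t_j$ with

$$
\int_{t_j}^{t_j+L_j}\|\sigma_1-\sigma_2\|_{L^1(\mathbb T)}\,ds\le\frac{L_j\omega_j}c\longrightarrow0. \tag{16}
$$

Pass to a subsequence along which both states at time $t_j$ converge. By (F1), the solutions shifted by $t_j$ converge at every $s\ge0$. The two limiting solutions have degree distributions $P$ and $P'$, and equal phase marginals. Their common field satisfies

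$$
\operatorname{Var}E(\cdot,0)\ge\eta/2. \tag{17}
$$

From now on, all quantities refer to this limiting pair.

By (16) and weak continuity in time, the measures $\sigma_1(s)$ and $\sigma_2(s)$ coincide for every $s\ge0$. Call them $\sigma(s)$. They have mass one and satisfy the transport equation in (13) for both $\zeta_1$ and $\zeta_2$. Subtracting the two equations gives

$$
\partial_\phi(H\sigma)=0,\qquad \partial_s\sigma+\partial_\phi(B\sigma)=0. \tag{18}
$$

**Step 4: the limiting field is constant.** For (6), we have $H=1$, so $\sigma=d\phi$. The second equation in (18) becomes $\partial_\phi E=0$, which contradicts (17).

For (5), we have $B=0$, so $\sigma$ does not depend on time. The first equation gives $E\sigma=\beta(s)\,d\phi$, where $\beta(s)=(\int E^{-1}d\phi)^{-1}>0$. Thus $\sigma$ has a positive continuous density, and $E=\beta(s)/\sigma(\phi)$. Since $\int E\,d\phi=\Gamma_0$ at all times, $\beta$ is constant and $E$ is time-independent.

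For every $k>0$, each orbit of $\dot\phi=kE(\phi)$ is then periodic, with time-averaged density $\sigma$. Since $P(\{0\})=0$, the time average of $n_s$ tends to $\sigma\,d\phi$. Averaging the definition of $E$ therefore gives

$$
\sigma(\phi)\int\Gamma(\phi'-\phi)\,\sigma(\phi')\,d\phi'=\beta\qquad\text{for all }\phi.
$$

At a minimum of $\sigma$, this implies $\beta\le\Gamma_0\min\sigma\max\sigma$. At a maximum, it implies $\beta\ge\Gamma_0\min\sigma\max\sigma$. Because $\Gamma>0$, the second inequality is strict unless $\sigma$ is constant. Hence $\sigma$ and $E$ are constant, which again contradicts (17). ∎

*Proof of Theorem 1.* Apply Proposition 4 to the fixed pair $f,f'$, with $s_j=s_0$ and a sequence $T_j$ supplied by (9). This gives $P=P'$.

For $s\ge s_0$, consider the moments $\mu_l(s)=\int_k k^l\,h_s(dk,\cdot)$. They satisfy

$$
\partial_s\mu_l+\partial_\phi(B\mu_l+H\mu_{l+1})=0,\qquad \mu_0=0.
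$$

If $\mu_l=0$, then $\mu_{l+1}=c(s)H^{-1}d\phi$. Its mass is $\int k^{l+1}d(P-P')=0$, so $c=0$. By induction all moments vanish, and therefore $h_s=0$. ∎

### From the spiking network to the mean-field equations

**Lemma 8.** *Fix $s_*>0$. Let $0<g\le(a-1)/4$, and let a network be $(M,\delta)$-admissible up to a time $t_*\le s_*/g$. Let $f$ solve (5), with $\Gamma$ given by (3), from a state of $\mathcal C_M$ provided by (A2). Then, for every window $[t,t+\tau_0]\subset[0,t_*]$,*

$$
\int_t^{t+\tau_0}\big|Y(t')-\mathcal Y(t'/\tau_0,gt)\big|\,dt'\le C\big(g+\delta+e^{-ct}\big). \tag{19}
$$

*The constants $C,c>0$ depend only on $s_*$ and the neuron parameters.*

*Proof.* Let $I_i\in[-1,2]$ be the bracket in (2). The potentials increase at a rate of at least $(a-1)/2$, and

$$
\dot\vartheta_i=\tau_0^{-1}+gZ(\vartheta_i)I_i.
$$

Hence $\phi_i(s)=\vartheta_i(s/g)-s/(g\tau_0)$ is uniformly Lipschitz in $s$, and every inter-spike interval is $\tau_0+O(g)$.

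*Synapses.* From just after one spike to just after the next, the probability vector $(x,y,z)$ is multiplied by a stochastic matrix that depends smoothly on the interval. Every resource has a positive probability of being recovered at the end of the interval, and then of being activated. The matrix for the interval $\tau_0$ is therefore a strict $\ell^1$ contraction of the simplex. Its fixed point has $y=y_*>0$.

The actual matrices differ from this one by $O(g)$. After a spike at time $t$, the vector is thus within $O(g+e^{-ct})$ of the fixed point. The time elapsed since the last spike is $\tau_0\{\vartheta_i\}+O(g)$. Consequently,

$$
y_i(t)=G(\vartheta_i(t))+O(g+e^{-ct}). \tag{20}
$$

The exponential term also covers the time before the first spike.

*Averaging.* On a window $[t,t+\tau_0]$ we have $\vartheta_i(t')=t'/\tau_0+\phi_i(gt)+O(g)$. The functions $Z$ and $G$ are bounded, and they are Lipschitz between integers. Dropping the $O(g)$ term therefore changes $Z(\vartheta_i)$ and $G(\vartheta_i)$ by $O(g)$ in $L^1$ of the window. With (3) and (20), this gives

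$$
\int_t^{t+\tau_0}Z(\vartheta_i)\,y_j\,dt'=\tau_0\,\Gamma\big(\phi_j(gt)-\phi_i(gt)\big)+O(g+e^{-ct}).
$$

Summing over windows, we obtain for $s\le gt_*$

$$
\phi_i(s)=\phi_i(0)+\int_0^s\frac1N\sum_j\epsilon_{ji}\Gamma(\phi_j-\phi_i)\,ds'
+O\Big(g+g\int_0^{t_*}|\xi_i|\,dt\Big).
$$

By (A3), the mean of the error over $i$ is $O(g+\delta)$.

*Graph.* Replacing $\epsilon_{ji}$ by $k_i$ changes the integrand by

$$
\sum_m\Gamma_m\,e^{-2\pi im\phi_i}\,\frac1N\sum_j(\epsilon_{ji}-k_i)\,e^{2\pi im\phi_j}.
$$

By (A1), its root mean square over the neurons is at most $\delta\sum_m|\Gamma_m|$.

Let $\psi_i$ solve $\dot\psi_i=(k_i/N)\sum_j\Gamma(\psi_j-\psi_i)$ with $\psi_i(0)=\phi_i(0)$. Gronwall's inequality gives $N^{-1}\sum_i|\phi_i-\psi_i|\le C(g+\delta)$. The empirical measure of the pairs $(k_i,\psi_i)$ solves (5). By (F1) and (A2), the empirical measure of the pairs $(k_i,\phi_i(s))$ is therefore within $C(g+\delta)$ of $f_s$.

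*Signal.* Since $G$ has bounded variation,

$$
\|G(\cdot+\phi)-G(\cdot+\phi')\|_{L^1(\mathbb T)}\le C\operatorname{dist}(\phi,\phi').
$$

The map $n\mapsto\mathcal Y$ in (7) is thus Lipschitz from $d$ to $L^1(\mathbb T)$. Together with (20) and the window estimate for $G(\vartheta_i)$, this proves (19). ∎

*Proof of Theorem 2.* Put $\hat n_m=\int e^{2\pi im\phi}\,dn$. By (4),

$$
\operatorname{Var}\mathcal Y=\sum_{m\ne0}|G_m|^2|\hat n_m|^2,\qquad
\operatorname{Var}E=\sum_{m\ne0}|Z_m|^2|G_m|^2|\hat n_m|^2.
$$

Choose $m_0$ with $\sum_{|m|>m_0}|G_m|^2\le\eta/2$. If a time average of $\operatorname{Var}\mathcal Y$ is at least $\eta$, then the same average of $\operatorname{Var}E$ is at least

$$
\eta'=\frac\eta2\min_{|m|\le m_0}|Z_m|^2>0.
$$

Conversely, $\operatorname{Var}E\le C\operatorname{Var}\mathcal Y$. This also proves the equivalence stated after Theorem 1.

There is $T_*$ with the following property. Let $T\ge T_*$ and $0\le s_0\le MT$, and take two solutions of (5) that start in $\mathcal C_M$. If their phase marginals agree on $[s_0,s_0+T]$, and $\operatorname{Var}E$ has mean at least $\eta'$ there, then $d(P,P')<\varepsilon$. Otherwise, compactness of $\mathcal C_M$ would give a sequence contradicting Proposition 4, since no state of $\mathcal C_M$ has an atom at $k=0$.

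Fix $T\ge T_*$, and suppose that no $\delta$ works. Take pairs of networks that violate the conclusion, with $\delta\to0$ and hence $g\to0$. Apply Lemma 8 to each network, with $s_*=(M+1)T$, and sum (19) over the windows of the record. The signals are bounded, $s\mapsto\mathcal Y(\cdot,s)$ is Lipschitz into $L^1(\mathbb T)$, and $\int\mathcal Y\,d\vartheta=G_0$ for all $s$. Therefore

$$
\langle|Y-Y'|\rangle=\frac1T\int_{s_0}^{s_0+T}\|\mathcal Y-\mathcal Y'\|_{L^1(\mathbb T)}\,ds+O(\delta),
$$

$$
\big\langle(Y-\langle Y\rangle)^2\big\rangle=\frac1T\int_{s_0}^{s_0+T}\operatorname{Var}\mathcal Y\,ds+O(\delta).
$$

Pass to a subsequence along which $s_0$ and the two initial states in $\mathcal C_M$ converge. By (F1), the limiting solutions have $\mathcal Y=\mathcal Y'$ on the record, and hence $n_s=n'_s$ there. The mean of $\operatorname{Var}\mathcal Y$ is at least $\eta$, so the mean of $\operatorname{Var}E$ is at least $\eta'$. By (A2), their degree distributions are at distance at least $\varepsilon$. This contradicts the choice of $T_*$. ∎

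### Two populations with the same field

*Proof of Theorem 3.* Let $w(\Delta)>0$ be the jump of $y$ on the periodic synaptic orbit of a neuron that fires with period $\Delta$. The contraction argument in Lemma 8 shows that $w$ is well defined and continuous.

Take a large integer $m$, put $\tau=\tau_0/m$, and let $l\in\{m-3,m-2,m-1\}$. Suppose that a population is split into $l$ equal groups that fire in turn at the multiples of $\tau$. Its average output is $\tau$-periodic. It decays at rate $1/\tau_{\rm in}$ and jumps by $w(l\tau)/l$ at each multiple of $\tau$.

One of the three numbers $w(l\tau)/l$ is a convex combination of the other two. Let $Y$ be the output of the population with that value of $l$. The corresponding mixture of the other two populations has exactly the same output $Y$. It remains to choose degrees that produce these firing patterns.

Let $W$ be the $\tau$-periodic solution of $\dot W=-W+Y$. Consider a neuron of degree $k$ that is reset at time $t$. Without further resets, its potential at time $t+l\tau$ would be

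$$
(1-e^{-l\tau})\big(a+gkW(t)\big). \tag{21}
$$

Its potential increases strictly whenever it is at most $1$. It therefore fires every $l\tau$, at multiples of $\tau$, if its degree is

$$
k_l=\frac{(1-e^{-l\tau})^{-1}-a}{g\,W(0)}.
$$

The three degrees are distinct. They are positive because $l\tau<\tau_0$ and $(1-e^{-\tau_0})^{-1}=a$. As $m\to\infty$, the numerators tend to zero, while $Y$ and $W$ tend uniformly to $\tau_{\rm in}w(\tau_0)/\tau_0>0$. Hence $k_l\le1$ for large $m$. Both populations then solve the HMF equations with the field $Y$, and their degree distributions have disjoint supports.

Finally, between jumps we have $\ddot W=\dot Y<0$ at every critical point of $W$. So $W$ has no interior minimum there, and $W(t)>W(0)$ for $t\notin\tau\mathbb Z$. Let $\mathcal R(t)$ be the next firing time of a neuron of degree $k_l$ reset at time $t$, minus $l\tau$. This map is continuous and increasing, and it commutes with translation by $\tau$. By (21), it fixes $\tau\mathbb Z$ and satisfies $\mathcal R(t)<t$ elsewhere. Every orbit of $\mathcal R$ therefore converges to a point of $\tau\mathbb Z$, which proves the last assertion. ∎

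## References

1. R. Burioni, M. Casartelli, M. di Volo, R. Livi, A. Vezzani, Average synaptic activity and neural networks topology: a global inverse problem. *Sci. Rep.* **4**, 4336 (2014); arXiv:1310.0985.
2. M. di Volo et al., Heterogeneous mean field for neural networks with short term plasticity. arXiv:1407.6803.
3. M. di Volo et al., Neural networks with excitatory and inhibitory components: direct and inverse problems by a mean-field approach. arXiv:1507.08183.
4. I. Adam et al., Inferring network structure and local dynamics from neuronal patterns with quenched disorder. arXiv:1910.05761.
5. L. Chicchi et al., Reconstruction scheme for excitatory and inhibitory dynamics with quenched disorder: application to zebrafish imaging. arXiv:2007.04370.
6. N. Kiran, T. Pereira, Unique reconstruction from mean-field measurements. arXiv:2506.00301.
7. Y. Y. Yamaguchi, Y. Terada, Reconstruction of phase dynamics from macroscopic observations based on linear and nonlinear response theories. *Phys. Rev. E* **109**, 024217 (2024).
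8. M. Choi, Y. Y. Yamaguchi, Inferring coupling strength and natural frequency distribution in coupled Stuart–Landau oscillators using linear response. arXiv:2604.12444.
9. S. Zeng, S. Waldherr, C. Ebenbauer, F. Allgöwer, Ensemble observability of linear systems. arXiv:1507.01841.
10. X. Chen, Ensemble observability of Bloch equations with unknown population density. arXiv:1903.09218.
11. E. Hairer, S. P. Nørsett, G. Wanner, *Solving Ordinary Differential Equations I*, Section I.14, the Alekseev–Gröbner formula (Springer, 1993).
12. J. G. Wardrop, G. Charlesworth, A method of estimating speed and flow of traffic from a moving vehicle. *Proc. Inst. Civ. Eng.* **3**, 158 (1954).
13. X. Buff, N. Goncharuk, Complex rotation numbers. arXiv:1308.3510.
14. S. Kotani, Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schrödinger operators. In *Stochastic Analysis* (North-Holland, 1984).
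15. R. G. Novikov, An inversion formula for the attenuated X-ray transformation. *Ark. Mat.* **40**, 145 (2002).
16. Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).
17. H. Daido, Onset of cooperative entrainment in limit-cycle oscillators with uniform all-to-all interactions: bifurcation of the order function. *Physica D* **91**, 24 (1996).
18. A. Politi, M. Rosenblum, On the equivalence of phase-oscillator and integrate-and-fire models. arXiv:1504.06126.
19. R. L. Dobrushin, Vlasov equations. *Funct. Anal. Appl.* **13**, 115 (1979).
20. C. Lancellotti, On the Vlasov limit for systems of nonlinearly coupled oscillators without noise. *Transport Theory Statist. Phys.* **34**, 523 (2005).
21. P. L. Duren, *Theory of $H^p$ Spaces* (Academic Press, 1970).
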